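# The best attainable accuracy of convex minimization via a noisy Order Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Order Oracle tells which of two points has the smaller function value, and it may be wrong when the values differ by at most $\Delta$. We ask how accurately Lipschitz convex functions on $d$-dimensional convex bodies can be minimized with this oracle when any two points may be compared. The infimum of the errors that can be guaranteed has the form $c_d\Delta$. We prove that $c_d=1$ for $d\le 9$, and we construct an example showing that $c_d>1$ for $d\ge 12$. In every dimension $c_d<10/9$, whereas the constant for deterministic selection from a finite set is $2$. Our upper and lower bounds always differ by less than 3%, but they do not decide whether $c_{10}$ and $c_{11}$ equal $1$. The explicit lower bounds hold for randomized algorithms with unlimited comparisons, even on smooth strongly convex functions with a large enough condition number. For fixed $d$ and $c>c_d$, a deterministic algorithm reaches any accuracy $\varepsilon\ge c\Delta$ in $O(\log(1/\varepsilon))$ comparisons. Only comparisons are counted, and the hidden constant grows rapidly with $d$.

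## 1 Introduction

In many optimization problems the objective is a person's preference. Its values cannot be measured, but the person can say which of two options is better. The answer is unreliable when the options are nearly equally good. The Order Oracle with noise level $\Delta$ models this situation. Such noise does not average out, so some error remains however many questions are asked. This paper is about the size of that error.

Most work on comparison oracles concerns the number of queries. Jamieson et al. (2012) [7] studied comparisons with random errors. Karabag et al. (2021) [9] combined comparisons with the ellipsoid method. Lobanov et al. (2024) [12] built coordinate methods on the Order Oracle. Richtárik and Mahran (2026) [15] and Lobanov (2026) [11] obtained accelerated rates with exact comparisons. Anikin et al. (2026) [2] found residual errors for box splitting under coordinatewise assumptions on the function. For adversarially perturbed function values, Belloni et al. (2015) [3] reached error $O(d\Delta)$ in polynomial time, and Risteski and Li (2016) [16] proved lower bounds for polynomially many queries.

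Two earlier works are closest to ours. Chervonenkis et al. (2024) [4] showed that the golden ratio method minimizes an $M$-Lipschitz convex function on a segment of length $R$ with error $O(\Delta\log(MR/\Delta))$. On a square they analysed Nesterov's dichotomy, which uses only axis-parallel comparisons. For $L$-smooth, $\mu$-strongly convex functions it takes $O(\log(MR/\varepsilon)\log(MR/\Delta))$ comparisons, provided that $\varepsilon$ is at least of order $LR\sqrt{\Delta\log(MR/\Delta)/\mu}$. Ajtai et al. (2016) [1] considered the same noise on a finite set and proved that the optimal deterministic error is exactly $2\Delta$. Applied to a fine grid, their result gives error close to $2\Delta$ for any Lipschitz function, at a cost polynomial in $MR/\Delta$ in fixed dimension.

It is easy to see that an error below $\Delta$ cannot be guaranteed, and one might expect convexity to make this bound tight. We show that it is tight up to dimension $9$ and is not tight from dimension $12$ on. The optimal error nevertheless stays below $10\Delta/9$ in all dimensions. In fixed dimension it can be approached with logarithmically many comparisons. For algorithms that may compare any two points, this determines how far the guarantees of [4] can be improved on the segment and on the square.

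We also show that convexity cannot be relaxed to quasi-convexity, where the factor $2$ returns already on a square.

## 2 Definitions and notation

A *convex body* $K\subset\mathbb R^d$ is a compact convex set with nonempty interior. Its diameter is $R$. The objective $f:K\to\mathbb R$ is convex and $M$-Lipschitz, and $f^*=\min_K f$. The *error* of a point $x$ is $f(x)-f^*$. We write $B$ for the Euclidean unit ball and $a_+=\max\{a,0\}$.

As in [4], the oracle returns
$$\psi(x,y)=\operatorname{sign}\big(f(x)-f(y)+\delta(x,y)\big),\qquad |\delta(x,y)|\le\Delta,$$
where $\Delta>0$. In this comparison $x$ *beats* $y$ if $\psi(x,y)\le0$, and otherwise $y$ beats $x$. Thus
$$x\text{ beats }y\quad\Longrightarrow\quad f(x)\le f(y)+\Delta. \tag{1}$$

A family $\mathcal F$ of functions on a common domain is *$\lambda$-compatible* if there are no $f,g\in\mathcal F$ and points $x,y$ with
$$f(x)-f(y)>\lambda\qquad\text{and}\qquad g(y)-g(x)>\lambda .$$
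The *radius* of a finite family whose members attain their minima is
$$\operatorname{rad}\mathcal F=\inf_x\max_{f\in\mathcal F}\big(f(x)-f^*\big).$$
If every member is changed by at most $\eta$ uniformly, a $\lambda$-compatible family becomes $(\lambda+2\eta)$-compatible, and its radius changes by at most $2\eta$.

We define $c_d$ as the supremum of $\operatorname{rad}\mathcal F$ over all convex bodies in $\mathbb R^d$ and all finite $1$-compatible families $\mathcal F$ of Lipschitz convex functions on them.

We use three classical theorems.

1. **Helly [5].** Finitely many convex sets in $\mathbb R^d$ have a common point if every $d+1$ or fewer of them do.
2. **Knaster–Kuratowski–Mazurkiewicz (KKM) [10].** Let $A_1,\dots,A_n$ be closed subsets of the simplex of probability vectors in $\mathbb R^n$. If every $p$ lies in some $A_j$ with $p_j>0$, then the sets have a common point.
3. **John [8].** Every convex body $P\subset\mathbb R^d$ satisfies $B\subset P\subset dB$ in suitable affine coordinates.

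## 3 Main results

The constant $c_d$ is the accuracy threshold of the oracle. For $c<c_d$, no algorithm guarantees error $c\Delta$ on all convex bodies (Lemma 1). For $c>c_d$, logarithmically many comparisons suffice (Theorem 4).

Our main estimate is
$$\max\Big\{1,\ \Big(\frac52-\sqrt2\Big)\frac{2q}{2q+1}\Big\}\ \le\ c_d\ \le\ \max\Big\{1,\ \frac{10}{9}\cdot\frac{d}{d+1}\Big\},\qquad q=\Big\lfloor\frac d2\Big\rfloor. \tag{2}$$
We denote its left-hand side by $\gamma_d$. The table gives rounded values.

| $d$ | $1,\dots,9$ | $10$ | $11$ | $12$ | $d\to\infty$ |
|---|---|---|---|---|---|
| lower bound | $1$ | $1$ | $1$ | $1.002$ | $1.085$ |
| upper bound | $1$ | $1.011$ | $1.019$ | $1.026$ | $1.112$ |

Section 4 proves the lower bound, which holds on every convex body, including the square and the cube. Section 5 proves the upper bound, and Section 6 gives the algorithm.

## 4 Lower bounds on the accuracy

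We begin by showing that the members of a compatible family cannot be told apart.

**Lemma 1.** *Let $\mathcal F$ be a finite $\lambda$-compatible family of Lipschitz convex functions on $K$, with $\lambda<\Delta$. There is one function $\psi$ that is an Order Oracle with noise level $\Delta$ for all members of $\mathcal F$. With this oracle, every randomized algorithm has expected error at least $\operatorname{rad}\mathcal F$ on some member.*

*Proof.* Put $\psi(x,y)=1$ if $f(x)-f(y)>\lambda$ for some $f\in\mathcal F$, and $\psi(x,y)=-1$ otherwise. In the first case all members satisfy $g(x)-g(y)\ge-\lambda$. In the second case all satisfy $g(x)-g(y)\le\lambda$. Hence the noise $\delta=\Delta\psi$ produces the answers $\psi$ for every member.

The output therefore has the same distribution for all members. Its mean has error at least $\operatorname{rad}\mathcal F$ for one of them, and Jensen's inequality completes the proof. ∎

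By scaling the families in the definition of $c_d$, we see that no error $c\Delta$ with $c<c_d$ can be guaranteed.

If the noise has the form $\delta(x,y)=\xi(x)-\xi(y)$, the answers are transitive, and the best point of a fine grid has error at most about $\Delta$. An example with a larger error must therefore use cycles. The lower bound of [1] uses a cycle of three elements. Ours uses a cyclic tournament on the vertices of a simplex.

*Example description.* Let $n=2q+1\ge3$, and let $\Sigma$ be the simplex of probability vectors $p\in\mathbb R^n$. It has dimension $2q$. Write $k\to j$ if $j-k\in\{1,\dots,q\}$ modulo $n$. Put
$$O_k(p)=\sum_{j:\,k\to j}p_j,\qquad I_k(p)=\sum_{j:\,j\to k}p_j,\qquad s=1-\frac1{\sqrt2},\qquad t=\frac{s^2}{1-s},$$
and define the convex functions
$$f_k(p)=1-p_k+\big(s\,O_k(p)-t\,I_k(p)\big)_+,\qquad k=1,\dots,n. \tag{3}$$

**Lemma 2.** *On $\Sigma$ the functions (3) take values in $[0,1+s]$, have minimum $0$, and form a $1$-compatible family. For every $p\in\Sigma$,*
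$$\max_k f_k(p)\ge\Big(\frac52-\sqrt2\Big)\frac{2q}{2q+1}.$$

*Proof.* The range is clear, and $f_k$ vanishes at the $k$-th vertex.

Any two distinct indices are joined by an arrow, so it suffices to check compatibility for $k\to j$. Suppose that $f_k(x)-f_k(y)>1$. Then $f_k(y)<s$, and so $y_k>1-s$. It follows that $I_j(y)>1-s$ and $O_j(y)<s$. Therefore
$$s\,O_j(y)-t\,I_j(y)<s^2-t(1-s)=0.$$
Thus $f_j(y)\le1$, and $f_j(y)-f_j(x)\le1$, as required.

Finally, $\sum_kO_k=\sum_kI_k=q$ and $s-t=3-2\sqrt2$. Hence
$$\frac1n\sum_kf_k(p)\ge\frac{2q+q(s-t)}{n}=\Big(\frac52-\sqrt2\Big)\frac{2q}{2q+1}.\qquad∎$$

For $q=6$ this number exceeds $1$. We now transfer the example to the smooth strongly convex setting of [4].

**Theorem 1.** *For every $d$ we have $c_d\ge\gamma_d$. Moreover, for every $c<\gamma_d$ there is $\kappa$ with the following property. Fix a convex body $K\subset\mathbb R^d$ and $\mu>0$, and let $\Delta$ be sufficiently small. Then every randomized algorithm, with any number of comparisons, has expected error greater than $c\Delta$ for some admissible noise and some $C^\infty$ function that is $\mu$-strongly convex, has a $\kappa\mu$-Lipschitz gradient, and is $\kappa\mu R$-Lipschitz on $K$.*

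*Proof.* We first construct finite families on all of $\mathbb R^d$. Each member will be a Lipschitz convex function plus a positive multiple of $\|x\|^2$.

1. *Radius close to $1$.* For small $\sigma>0$ put
$$u_1(x)=(x_1+1)_++\sigma\|x\|^2,\qquad u_2(x)=\sigma^{-3}\big((x_1)_++\sigma\|x\|^2\big).$$
The function $u_1-\sigma^3u_2$ takes values in $[0,1]$. So $u_1(x)-u_1(y)>1$ implies $u_2(x)>u_2(y)$, and the pair is $1$-compatible.

   We have $u_1^*\le\sigma$ and $u_2^*=0$. If $u_2(x)\le1$, then $\|x\|\le\sigma$ and $u_1(x)\ge1-\sigma$. The radius is therefore at least $1-2\sigma$.

2. *Extension of the example.* Let $q\ge1$. Place $\Sigma$ affinely in $\mathbb R^d$ and extend the coordinates $p_k$ to affine functions. Then (3) defines convex functions on $\mathbb R^d$ with some Lipschitz constant $\Lambda_0$. Let $\pi$ be the projection onto $\Sigma$. For $\Lambda>\Lambda_0$ and $\sigma>0$ put
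$$W(x)=\Lambda\operatorname{dist}(x,\Sigma)+\sigma\|x\|^2,$$
$$u_k(x)=\max\{f_k(x)+\sigma\|x\|^2,\ W(x)\},\qquad g_k(x)=\max\{f_k(\pi x),\ W(x)\}.$$

   The family $(g_k)$ is $1$-compatible. To see this, suppose that $g_j(x)>g_j(y)+1$ and $g_k(y)>g_k(x)+1$. By symmetry assume that $W(x)\ge W(y)$. Then $g_k(y)>W(y)$, so $g_k(y)=f_k(\pi y)\le2$. This gives $W(x)\le g_k(x)<1<g_j(x)$, so $g_j(x)=f_j(\pi x)$. Consequently $f_j(\pi x)>f_j(\pi y)+1$ and $f_k(\pi y)>f_k(\pi x)+1$, contrary to Lemma 2.

   Each $g_k$ has minimum $0$ and $g_k\ge f_k\circ\pi$. So the radius of $(g_k)$ is at least the bound in Lemma 2.

   Put $r=2/(\Lambda-\Lambda_0)$. Where $\operatorname{dist}(x,\Sigma)\ge r$, both $u_k$ and $g_k$ equal $W$. On the remaining bounded set they differ by at most $\Lambda_0r+\sigma\|x\|^2$. Taking $\Lambda$ large and $\sigma$ small makes $u_k$ uniformly as close to $g_k$ as we wish.

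3. *Smoothing.* Take the family from step 1 or step 2, whichever gives $\gamma_d$. Convolve the Lipschitz part of each member with a smooth probability density supported in a small ball. The uniform change is arbitrarily small, and the new Hessians lie between $\mu_0I$ and $L_0I$ for some $0<\mu_0\le L_0$.

   For every $\eta>0$ we thus obtain a smooth $(1+\eta)$-compatible family $(u_k)$ of radius at least $\gamma_d-\eta$. Restrict it to a ball containing all its minimizers, divide by $1+\eta$, and let $\eta\to0$. This proves $c_d\ge\gamma_d$.

4. *Scaling.* Choose $\eta,a>0$ with $a(1+\eta)<1$ and $a(\gamma_d-\eta)>c$. For an interior point $x_0$ of $K$, consider
$$x\mapsto a\Delta\,u_k\Big(\frac{x-x_0}{\ell}\Big),\qquad \ell=\sqrt{a\Delta\mu_0/\mu}.$$
Their Hessians lie between $\mu I$ and $\kappa\mu I$, where $\kappa=L_0/\mu_0$. For small $\Delta$ their global minimizers lie in $K$, so their gradients on $K$ have norm at most $\kappa\mu R$. Lemma 1 now applies. ∎

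## 5 Upper bound on the optimal error

We must find a point that is good for all members of a compatible family. The Helly and KKM theorems reduce this to showing that every mixture of minimizers is good for at least one of the functions involved. The use of KKM for intransitive preferences goes back to Sonnenschein (1971) [17].

Suppose that the minimizer of $f_j$ is bad for $f_k$. Compatibility then forces a whole neighbourhood of the minimizer of $f_k$ to be good for $f_j$. This neighbourhood can absorb some of the weight that the mixture puts on points that are bad for $f_j$. We show that, for some $j$, enough weight is absorbed. The calculation ends with the following inequality.

**Lemma 3.** *For all $y>0$ and $b\ge0$,*
$$\frac{4}{5\sqrt y}+\frac{y^2}{b+y^2/2}+b\ \ge\ 1.96 .$$

*Proof.* If $y\ge2$, the last two terms sum to $2+b-\frac{2b}{b+y^2/2}\ge2$.

Let $y\le2$. By the AM–GM inequality, those two terms sum to at least $2y-y^2/2$. Also by AM–GM, $\frac4{5\sqrt y}+ay\ge3(4a/25)^{1/3}$ for $a>0$. There are three cases.

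1. If $y\le\frac12$, then $2y-y^2/2\ge\frac74y$. The total is at least $7.56^{1/3}>1.96$.
2. If $\frac12\le y\le1$, then $2y-y^2/2\ge\frac14+\frac54y$ by concavity. The total is at least $\frac14+5.4^{1/3}>2$.
3. If $1\le y\le2$, the total is at least $\frac32+\frac4{5\sqrt2}>2$. ∎

**Lemma 4.** *Let $f_1,\dots,f_n$ be a $1$-compatible family of continuous convex functions on $K$, with $f_j\ge0$ and $f_j(x_j)=0$. Let $z=\sum_jp_jx_j$, where $p_j>0$ and $\sum_jp_j=1$. Then*
$$\min_jf_j(z)\le C_n:=\max\Big\{1,\ \frac{10}9\Big(1-\frac1n\Big)\Big\}.$$

*Proof.* The case $n=1$ is trivial. Let $n\ge2$, write $C=C_n$ and $\nu=1-1/n$, and suppose that $f_j(z)>C$ for all $j$.

1. *A directed graph.* Put $s_{kj}=(f_k(x_j)-1)_+$, and write $k\to j$ if $s_{kj}>0$. There are no loops. By compatibility, $k\to j$ and $j\to k$ cannot both hold. Moreover,
$$k\to j\ \text{ and }\ f_k(y)\le s_{kj}\quad\Longrightarrow\quad f_j(y)\le1. \tag{4}$$
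Indeed, if $f_k(y)<s_{kj}$, then $f_k(x_j)-f_k(y)>1$, so $f_j(y)-f_j(x_j)\le1$. In the case of equality, move $y$ slightly towards $x_k$ and use continuity.

   Define
$$h_j=\sum_{m:\,j\to m}p_m,\qquad X_j=\sum_mp_ms_{jm},\qquad X_{kj}=\sum_{m:\,j\to m}p_ms_{km}.$$
Convexity gives $1<f_j(z)\le1-p_j+X_j$, so $X_j>0$ and $h_j>0$. The point $w_j=h_j^{-1}\sum_{m:\,j\to m}p_mx_m$ satisfies
$$f_j(w_j)\le1+\frac{X_j}{h_j},\qquad f_k(w_j)\le1+\frac{X_{kj}}{h_j}. \tag{5}$$

2. *Regrouping the mixture.* For $k\to j$ put
$$t_{kj}=\frac{s_{kj}^2}{h_j/4+s_{kj}X_{kj}},\qquad\text{and let}\qquad T_j=\sum_{k:\,k\to j}p_kt_{kj}.$$
Fix $j$ and let $\alpha=1/\max\{1,T_j\}$. For $k\to j$ consider
$$y_k=\frac{x_k+\alpha t_{kj}h_jw_j}{1+\alpha t_{kj}h_j}.$$
Since $s(1-s)\le1/4$ for all real $s$, we have $\alpha t_{kj}\big(h_j(1-s_{kj})+X_{kj}\big)\le s_{kj}$. Together with (5), this gives
$$f_k(y_k)\le\frac{\alpha t_{kj}(h_j+X_{kj})}{1+\alpha t_{kj}h_j}\le s_{kj}.$$
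So $f_j(y_k)\le1$ by (4).

   Let $J$ be the set of indices $i\ne j$ not joined to $j$ by an arrow. For these, $f_j(x_i)\le1$. We can write $z$ as the convex combination
$$z=p_jx_j+\sum_{k:\,k\to j}p_k(1+\alpha t_{kj}h_j)\,y_k+(1-\alpha T_j)h_jw_j+\sum_{i\in J}p_ix_i .$$
Applying $f_j$ and using (5), we get $f_j(z)\le1-p_j+(1-T_j)_+X_j$. Since $f_j(z)>C\ge1$, it follows that
$$\frac{C-1+p_j}{X_j}+T_j<1\qquad\text{for every }j. \tag{6}$$

3. *The average of $T_j$.* Put $H_k=\sum_{j:\,k\to j}p_jh_j$. Each unordered pair of indices carries at most one arrow, so
$$\sum_{j:\,k\to j}p_js_{kj}X_{kj}=\sum_{(j,m):\,j\to m}(p_js_{kj})(p_ms_{km})\le\frac{X_k^2}2 .$$
The Cauchy–Schwarz inequality now gives
$$\sum_jp_jT_j=\sum_kp_k\sum_{j:\,k\to j}p_jt_{kj}\ \ge\ \sum_kp_k\,\frac{X_k^2}{H_k/4+X_k^2/2}. \tag{7}$$

   Since $h_j+\sum_{k:\,k\to j}p_k\le1-p_j$, we also have
$$\sum_kp_kH_k=\sum_jp_jh_j\sum_{k:\,k\to j}p_k\le\frac14\sum_jp_j(1-p_j)^2\le\frac{\nu^2}4. \tag{8}$$
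For the last inequality, bound $p(1-p)^2$ by its tangent at $1/n$. The function minus this tangent is $(p-1/n)^2(p-2+2/n)$, which is nonpositive on $[0,1]$.

4. *The average of the first term in (6).* Two applications of Cauchy–Schwarz give
$$\sum_jp_j\frac{C-1+p_j}{X_j}\ge\Big(C-1+\frac1n\Big)\Big(\sum_j\frac{p_j}{\sqrt{X_j}}\Big)^2\ge\frac\nu9\Big(\sum_j\frac{p_j}{\sqrt{X_j}}\Big)^2. \tag{9}$$

5. *The contradiction.* Put
$$Y_k=\frac{9X_k}{4\nu},\qquad b_k=\frac{81H_k}{64\nu^2},\qquad S=\sum_k\frac{p_k}{\sqrt{Y_k}}.$$
By (8), $\sum_kp_kb_k\le81/256$. Average (6) with weights $p_j$ and use (7) and (9). Then apply the inequality $S^2/4\ge\frac45S-\frac{16}{25}$ and Lemma 3:
$$1>\frac{S^2}4+\sum_kp_k\frac{Y_k^2}{b_k+Y_k^2/2}\ \ge\ 1.96-\frac{16}{25}-\frac{81}{256}>1.003 .$$
This contradiction proves the lemma. ∎

**Theorem 2.** *For every $d$,*
$$c_d\le\max\Big\{1,\ \frac{10}9\cdot\frac d{d+1}\Big\}.$$
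*In particular, $c_d=1$ for $d\le9$.*

*Proof.* Take a family from the definition of $c_d$ and subtract the minima. We must show that the convex sets $\{f_j\le C_{d+1}\}$ have a common point. By Helly's theorem we may assume that the family has $n\le d+1$ members.

Choose minimizers $x_j$. Let $A_j$ be the closed set of probability vectors $p$ with $f_j(\sum_mp_mx_m)\le C_{d+1}$. The numbers $C_n$ are nondecreasing in $n$, so Lemma 4, applied to the support of $p$, verifies the KKM hypothesis. A common point of the sets $A_j$ gives the required point of $K$.

For $d\le9$ the bound equals $1$, and $c_d\ge1$ by Theorem 1. ∎

## 6 Method for approaching the optimal accuracy

The method has two passes. The first shrinks the search region without checking whether the comparisons are still informative. Its analysis uses the volume argument of the classical localization methods [13, 14]; see also [6]. The second pass goes back through the regions and corrects the answer without accumulating errors.

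*Algorithm description.* Fix $\tau\in(0,1/2]$ and put
$$\eta=\frac{\tau}{16},\qquad\rho=\frac{\eta^2}{14d},\qquad\theta=1-\Big(\frac{\eta}{4d}\Big)^d.$$
One step on a convex body $P$ works in affine coordinates with $B\subset P\subset dB$. Let $G=P\cap(\rho/\sqrt d)\mathbb Z^d$. The grid cells have diameter $\rho$, and
$$|G|\le N:=(2d^{3/2}/\rho+1)^d .$$
Compare all pairs in $G$, and list its points as $v_1,v_2,\dots$ in nonincreasing order of the number of wins.

Every $x\in(1-\eta)P$ satisfies $x+\eta B\subset P$, so the vertices of its cell belong to $G$. Hence there is a smallest $m$ with
$$(1-\eta)P\subset\operatorname{conv}\{v_1,\dots,v_m\},$$
and $m\ge2$. Put
$$Y=\{v_1,\dots,v_{m-1}\},\qquad Z=G\setminus Y,\qquad P'=P\cap(\operatorname{conv}Y+2d\rho B).$$
Then $P'$ is again a convex body. The step also stores a *reserve point* $r\in P$, which Lemma 6 below provides without further comparisons.

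**Algorithm 1.** Two-pass search

1. $P_0\gets K$
2. **for** $i=0,1,\dots,n-1$ **do**
3. &emsp; perform one step on $P_i$, obtaining $P_{i+1}=P_i'$, the set $Z_i$ and the reserve point $r_i$
4. $x_n\gets$ any point of $P_n$
5. **for** $i=n-1,\dots,0$ **do**
6. &emsp; compare $x_{i+1}$ with every point of $Z_i$
7. &emsp; **if** $x_{i+1}$ wins all these comparisons **then** $x_i\gets x_{i+1}$ **else** $x_i\gets r_i$
8. **return** $x_0$

Call a continuous convex function on $K$ *consistent* if it satisfies (1) for all comparisons made in the run.

**Lemma 5.** *In each step $\operatorname{vol}P'\le\theta\operatorname{vol}P$. For a consistent function $g$, the number $U=g(v_m)+2\Delta$ has the following properties.*

*(a) $g\le U$ on $(1-\eta)P$, and $g\ge U-4\Delta$ on $Z$.*

*(b) If $y\in P\setminus P'$, then $U\le g(y)+5\Delta$, and some $y'\in Z$ satisfies $g(y')\le g(y)+5\rho\Delta$.*

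*Proof.* By the choice of $m$ there is a point $w\in(1-\eta)P\setminus\operatorname{conv}Y$. Choose a unit vector $e$ with $\langle e,x-w\rangle<0$ on $\operatorname{conv}Y$. On $P'$ we then have $\langle e,x-w\rangle<2d\rho\le\eta/2$. The ball of radius $\eta/4$ centred at $w+\frac34\eta e$ therefore lies in $P\setminus P'$. Since $P\subset dB$, the volume bound follows.

Next we use the round-robin argument of [1, Theorem 3.1]. If $g(u)<g(v)-2\Delta$, then $u$ beats $v$ and every point that $v$ beats, so $u$ has more wins. Thus $g(v_i)\le g(v_j)+2\Delta$ for $i\le j$. Together with convexity, this proves (a).

For (b), round $(1-\rho)y$ to a nearest grid point $y'=(1-\rho)y+\rho b$, where $\|b\|\le1/2$. Then $b\in(1-\eta)P$ and $y'\in G$. Also $\|y-y'\|\le2d\rho$, so $y'\notin Y$. By (a) and convexity,
$$U-4\Delta\le g(y')\le g(y)+\rho\,(U-g(y)).$$
Hence $U-g(y)\le4\Delta/(1-\rho)\le5\Delta$, and both claims follow. ∎

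**Lemma 6.** *In a given step, let $\mathcal H$ be the set of continuous convex functions $u$ on $P$ such that $\min_Pu=0$, $u\le7$ on $(1-\eta)P$, and $u(x)\le u(y)+1$ whenever $x$ beat $y$ in the comparisons on $G$. There is a point $r\in P$ with $u(r)\le c_d+\tau$ for all $u\in\mathcal H$.*

*Proof.* The $\eta/2$-neighbourhood of $(1-\frac32\eta)P$ lies in $(1-\eta)P$, where $0\le u\le7$. By convexity, every $u\in\mathcal H$ is therefore $(14/\eta)$-Lipschitz on $(1-\frac32\eta)P$.

Let $Q=(1-2\eta)P$. Rounding a point of $Q$ to a nearest grid point keeps it in $(1-\frac32\eta)P$ and changes each $u$ by at most $7\rho/\eta\le\eta/2$. Any two rounded points either coincide or have been compared. So $\mathcal H$ is $(1+\eta)$-compatible on $Q$.

Multiplying a minimizer of $u$ by $1-2\eta$ shows that $\min_Qu\le2\eta\,u(0)\le14\eta$. By the definition of $c_d$ and Theorem 2, every finite subfamily of $\mathcal H$ has a point of $Q$ at which all its members are at most
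$$14\eta+(1+\eta)c_d\le c_d+\tau .$$
Compactness of $Q$ gives one such point for all of $\mathcal H$. ∎

The set $\mathcal H$ depends only on $P$, the grid and the observed answers. The algorithm thus needs neither $\Delta$ nor $M$. We make no claim about the arithmetic cost of finding $r$.

**Theorem 3.** *Let $f$ be convex and $M$-Lipschitz on a convex body $K\subset\mathbb R^d$ of diameter $R$. For $n\ge1$, Algorithm 1 makes at most $N^2n$ comparisons and returns a point with*
$$f(x_0)-f^*\le(c_d+\tau)\Delta+MR\,\theta^{n/d}.$$

*Proof.* Each index $i$ accounts for at most $N(N-1)/2+N\le N^2$ comparisons.

1. Let $\mathcal F_i$ be the set of consistent functions whose set of minimizers over $K$ is contained in $P_i$ but is not contained in $P_n$. We prove by backward induction that
$$g(x_i)\le g^*+(c_d+\tau)\Delta\qquad\text{for all }g\in\mathcal F_i. \tag{10}$$
The set $\mathcal F_n$ is empty. Let $i<n$ and $g\in\mathcal F_i$, and take $U$ from Lemma 5 for the step on $P_i$. Either $g\in\mathcal F_{i+1}$, or $g$ has a minimizer in $P_i\setminus P_{i+1}$. We consider the two outcomes of line 7.

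   (a) *The point $x_{i+1}$ beats all of $Z_i$.* If $g\in\mathcal F_{i+1}$, then (10) is the induction hypothesis. Otherwise Lemma 5(b) gives $y'\in Z_i$ with $g(y')\le g^*+5\rho\Delta$. Hence $g(x_i)\le g^*+(1+5\rho)\Delta$. This implies (10), because $c_d\ge1$.

   (b) *Some $z\in Z_i$ beats $x_{i+1}$.* If $g\in\mathcal F_{i+1}$, then
$$U-4\Delta\le g(z)\le g(x_{i+1})+\Delta\le g^*+3\Delta,$$
since $c_d+\tau<2$. Otherwise $U\le g^*+5\Delta$ by Lemma 5(b). In both cases $g\le g^*+7\Delta$ on $(1-\eta)P_i$. So the restriction of $(g-g^*)/\Delta$ to $P_i$ belongs to $\mathcal H$, and Lemma 6 gives (10) for $x_i=r_i$.

2. Let $\theta^{n/d}<\alpha\le1$, and put $g=\max\{f,\ f^*+\alpha MR\}$. This function is consistent, because taking the maximum with a constant preserves (1). If $x^*$ minimizes $f$, every point of $x^*+\alpha(K-x^*)$ minimizes $g$. This set has volume $\alpha^d\operatorname{vol}K>\operatorname{vol}P_n$, so $g\in\mathcal F_0$. By (10),
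$$f(x_0)\le g(x_0)\le f^*+\alpha MR+(c_d+\tau)\Delta .$$
It remains to let $\alpha$ decrease to $\theta^{n/d}$. ∎

We can now put the lower and upper bounds together.

**Theorem 4.** *Fix $d$, and consider convex $M$-Lipschitz functions on convex bodies of diameter $R$ in $\mathbb R^d$, with comparisons allowed between any two points.*

1. *For fixed $c>c_d$ and $c\Delta\le\varepsilon\le MR/2$, a deterministic algorithm reaches error $\varepsilon$ in $O(\log(MR/\varepsilon))$ comparisons. The constant depends only on $d$ and $c$.*
2. *For $c<c_d$ there are a convex body and a value of $M$ for which no randomized algorithm guarantees expected error $c\Delta$.*

*The threshold $c_d$ satisfies (2). It equals $1$ for $d\le9$ and lies strictly between $1$ and $10/9$ for $d\ge12$.*

*Proof.* For the first claim take $\tau=\min\{1/2,(c-c_d)/2\}$. Then $\varepsilon-(c_d+\tau)\Delta\ge\tau\varepsilon/c$. By Theorem 3 it suffices to take
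$$n=\Big\lceil d\Big(\frac{4d}{\eta}\Big)^d\ln\frac{cMR}{\tau\varepsilon}\Big\rceil .$$
The second claim follows from Lemma 1. Theorems 1 and 2 give (2). ∎

The logarithm is necessary for deterministic algorithms, by the usual counting argument. Place points $a$ at spacing $3\varepsilon/M$ along a diameter of $K$. The functions $M\|x-a\|$ have disjoint sets of $\varepsilon$-minimizers, so at least $\log_3(MR/(3\varepsilon))$ comparisons are needed even without noise.

## 7 Quasi-convex preference functions

The preference function in the tasting experiment of [4] might be only quasi-convex. Under this weaker assumption the optimal deterministic error on a square doubles. The reason is that the three-element cycle of [1] can be embedded in the plane.

**Theorem 5.** *For Lipschitz quasi-convex functions on a square, deterministic algorithms that know the Lipschitz constant can guarantee error $c\Delta$ for every $c>2$. For $c<2$ and a sufficiently large Lipschitz constant, they cannot.*

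*Proof.* For the first claim, compare all pairs of a sufficiently fine grid and take a point with the most wins. As in Lemma 5, its value is within $2\Delta$ of the minimum over the grid.

For the second, take a triangle $a_1a_2a_3$ in the square, with indices modulo $3$. Choose $r>0$ with $2r$ less than its inradius. Let $T_j$ be the closed $r$-neighbourhood of the side $[a_j,a_{j+1}]$, and put
$$f_j(x)=\min\Big\{1,\frac{\|x-a_j\|}r\Big\}+\min\Big\{1,\frac{\operatorname{dist}(x,T_j)}r\Big\}.$$
The sublevel sets are discs for levels in $[0,1)$ and neighbourhoods of $T_j$ for levels in $[1,2)$. Hence $f_j$ is quasi-convex, with minimum $0$ and values at most $2$.

If $f_{j+1}(x)-f_{j+1}(y)>1$, then $f_{j+1}(y)<1$. So $y\in T_j$ and $f_j(y)\le1$. Thus the family is $1$-compatible. Every point is farther than $2r$ from some side, so one of the three functions equals $2$ there.

Multiply the family by $\lambda<\Delta$ with $2\lambda>c\Delta$. The construction of the common oracle in Lemma 1 does not use convexity. A deterministic algorithm therefore returns the same point for all three functions, and its error is $2\lambda$ for one of them. ∎

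## 8 Conclusion

With comparisons between arbitrary points, a Lipschitz convex function of at most nine variables can be minimized to any fixed multiple of $\Delta$ greater than $1$, using logarithmically many comparisons. On the segment and the square, this is the limit of improvement for the guarantees of [4], both in accuracy and in the order of the number of deterministic comparisons. From twelve variables on, cyclic answers force a strictly larger error, although the excess never reaches $\Delta/9$.

We have not found the first dimension in which $c_d>1$; it is $10$, $11$ or $12$. The exact values of $c_d$ for $d\ge10$ also remain open, within the 3% gap in (2). Finally, the constant in our algorithm is very large, and a practical method with the same accuracy would be of interest.
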